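# Learning to Optimize Within a Factor of Two, for Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Russo and Van Roy showed that posterior sampling (Thompson sampling) inherits the regret bounds of upper confidence bound (UCB) algorithms in bandit problems with changing action sets. This paper compares sampling algorithms with the optimal policy itself. Fix any prior, reward class, observation model and horizon, and judge each policy by its Bayesian regret under the worst adaptive choice of action sets. We prove two main results. First, if actions also carry known, changing costs, then posterior sampling is *exactly* optimal. Second, without costs, where posterior sampling can fail badly, a new rule called *level matching* is within a factor of two of optimal. No stationary rule has a better factor. Level matching can be implemented, with a lower-order loss, from polynomially many posterior samples and their maximizers. No dimension, entropy or number of actions enters these guarantees. The results also characterize the frequentist minimax regret of an arbitrary function class, exactly with costs and within a factor of two without them.

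## 1. Introduction.

An agent repeatedly chooses among actions whose rewards she does not know. She has a prior over reward functions, and each choice produces an observation that refines it. The available actions change from one period to the next. Her best policy solves a dynamic program over posterior distributions, which is out of reach in all but special cases. How much does she lose by following a simple rule?

Russo and Van Roy [17] studied this question for *posterior sampling*, which draws a reward function from the posterior and maximizes it. They bounded its Bayesian regret in terms of an arbitrary sequence of confidence bounds, and suggested that it therefore performs as well as the best such sequence allows. They also introduced the eluder dimension to measure the difficulty of a general problem. Two questions remained. How good are the best confidence bounds, compared with the best policy? And what determines the optimal regret of a general problem?

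Later work refined the complexity measures, but its upper and lower bounds for general classes differ by factors such as the log-cardinality of the class. Optimal rates for posterior sampling have been established one model class at a time.

We answer both questions for adaptively chosen action sets. Let $\mathrm{OPT}$ be the smallest Bayesian regret that any policy can guarantee, for the given prior, against every adversary $\xi$ that selects the action sets. Let $\mathrm{OPT}^c$ be the same quantity when the adversary also announces a cost for each action. We make two main contributions.

The first is an exact optimality theorem. We show that the optimal regret equals the total width of the best sequence of confidence bounds. With costs, posterior sampling attains it:
$$\sup_\xi\ \mathrm{BayesRegret}(T,\pi^{\rm PS},\xi)=\mathrm{OPT}^c .$$
Thus a regret bound for *any* algorithm that tolerates known costs is also a bound for posterior sampling, with no loss in the constant.

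The second concerns the model without costs, which is that of [17]. Here posterior sampling can have linear regret while $\mathrm{OPT}$ is nearly zero. We introduce *level matching*, which uses every level set of a posterior sample in addition to its maximizer, and prove
$$\sup_\xi\ \mathrm{BayesRegret}(T,\pi^{\rm LM},\xi)\le 2\,\mathrm{OPT}.$$
A version that only draws, maximizes and evaluates posterior samples has regret at most $(\sqrt{2\,\mathrm{OPT}}+4)^2$. Neither algorithm knows the horizon or computes the value of any observation.

Section 2 discusses related work, Section 3 states the model, and Section 4 describes the algorithms. Section 5 constructs the optimal confidence bounds, and Section 6 uses them to prove the main theorems. Section 7 treats minimax regret for general function classes. Section 8 gives guarantees relative to weaker adversaries.

## 2. Related Literature.

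### 2.1. Measures of Performance.

Our criterion is Bayesian in the reward function and worst-case in the action sets. The finite, linear and eluder bounds of [17], and the contextual bounds of Neu et al. [14], are bounds on this criterion. Adversarial availability is also the standard model of sleeping bandits [13]. The difference is that we compare with the optimum for each prior, whereas earlier bounds are tight, at best, for the hardest prior in a class.

Our guarantees do not say that these algorithms are nearly Bayes-optimal on each fixed action set. Such a statement is false. A fixed set may contain an action that earns nothing but reveals everything [19], and neither algorithm would select it. Our adversary can withhold that action. For the usual classes this power changes the worst-case rate only by logarithms: the bounds of [17] already give $\tilde O(\sqrt{KT})$ for $K$ actions and $\tilde O(d\sqrt T)$ for $d$-dimensional linear models.

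### 2.2. Related Results.

The information ratio [14, 18] bounds the regret of posterior sampling in terms of an entropy. The decision-estimation coefficient [7, 8] gives upper and lower bounds for general classes that differ by an estimation complexity. Chen et al. [4] characterize which bandit classes with a fixed action set are learnable, but a quantitative gap remains.

Few results compare posterior sampling directly with an optimal policy. The closest is due to Sellke and Valiant [21], who proved a conjecture of Guha and Munagala [10]: with independent arms, posterior sampling selects suboptimal arms at most twice as often as any policy. Their action set is fixed, and they count mistakes. We allow arbitrary dependence and measure regret. Their proof, like ours, compares one step of the algorithm with the optimal value function. Qu, Namkoong and Zeevi [16] relate posterior sampling to a Bellman equation for a modified objective. Gravin, Peres and Sivan [9] found that probability matching against an optimal adversary is minimax in certain full-information expert problems. To our knowledge, no earlier result places the regret of a simple policy within a universal constant of the optimum for arbitrary priors.

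Several ingredients have antecedents. The exchange of sampled and optimal actions is from [17]. Optimism in expectation appears in [15]. Optimal policies are known to rank actions when availability varies [3], and charges that make an agent indifferent are central to Weber's proof of the Gittins index theorem [22]. The convex program behind level matching is the Nash product rule of social choice [2], applied to level sets, and we solve it by Cover's iteration [5]. Aiming below the optimum is the idea of satisficing Thompson sampling [1, 20].

## 3. Problem Formulation.

There is a countable set of actions $\mathcal A$, a parameter $\theta$ drawn from a prior, and a reward function $f=f_\theta:\mathcal A\to[0,1]$. The history before period $t\le T$ is $H_t=(A_1,Y_1,\dots,A_{t-1},Y_{t-1})$. Each history $h$ has a nonempty family $\mathcal M(h)$ of nonempty finite action sets. Period $t$ proceeds as follows.

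1. The adversary presents an *offer* $(\mathcal A_t,c_t)$, consisting of a set $\mathcal A_t\in\mathcal M(H_t)$ and costs $c_t$ on that set.
2. The agent selects $A_t\in\mathcal A_t$.
3. Both observe $Y_t\sim P(\cdot\mid\theta,H_t,A_t)$, where $P$ is an arbitrary kernel.

In the problem *without costs*, $c_t=0$. In the problem *with costs*, $c_t$ may take any rational values in $[0,1]$. The policy $\pi$ and the adversary $\xi$ may randomize and may use everything observed so far. Neither observes $\theta$. Define
$$\mathrm{BayesRegret}(T,\pi,\xi)=\mathbb E\sum_{t=1}^T\Big[\max_{\mathcal A_t}(f-c_t)-(f-c_t)(A_t)\Big].$$
The value $\inf_\pi\sup_\xi \mathrm{BayesRegret}(T,\pi,\xi)$ is denoted by $\mathrm{OPT}$ without costs and by $\mathrm{OPT}^c$ with costs.

The posterior depends only on the history. We write $\mathbb E_h$ for expectation under the posterior at $h$, and $\mu_h(a)=\mathbb E_h f(a)$. Except where stated otherwise, we make one structural assumption.

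**Assumption 1.** Actions may be withheld: every nonempty subset of a set in $\mathcal M(h)$ is in $\mathcal M(h)$.

**Remark 1.** Parameters and observations lie in standard Borel spaces, and all model data are measurable. Actions and costs are countable so that suprema over offers are measurable. No bound below depends on the size of $\mathcal A$.

### 3.1. On Regret and Bayesian Regret.

Call a problem *standard* if $\mathcal M$ does not depend on the history and $Y_t\sim P_{\theta,A_t}$. Its *minimax regret* is
$$\mathcal R=\inf_\pi\sup_{\theta,\xi}\mathrm{Regret}(T,\pi,\xi,\theta),$$
where $\mathrm{Regret}$ is the expected regret for a fixed $\theta$. With costs we write $\mathcal R^c$. Averaging over $\theta$ gives $\mathrm{OPT}\le\mathcal R$ and $\mathrm{OPT}^c\le\mathcal R^c$ for every prior. In the definition of $\mathcal R$ the adversary may in effect depend on $\theta$. Section 7 extends our guarantees to such adversaries.

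### 3.2. On Changing Action Sets.

**Example 1. Contextual Models.** Let actions be context-decision pairs, and let $\mathcal M$ consist of the finite sets whose members share a context. This models adversarial contexts. For random contexts, include the next context in $Y_t$ and let $\mathcal M(h)$ contain only sets with that context.

**Example 2. General Observations.** The observation need not be a noisy reward. It may be semi-bandit, graph or censored feedback. In episodic reinforcement learning, an action is a policy and $Y_t$ is a trajectory.

## 4. Algorithms.

### 4.1. UCB Algorithms and Posterior Sampling.

A UCB algorithm uses functions $U_t:\mathcal A\to\mathbb R$ determined by $H_t$, and maximizes $U_t-c_t$ over $\mathcal A_t$. Posterior sampling, denoted $\pi^{\rm PS}$, draws $\hat\theta_t$ from the posterior and maximizes $f_{\hat\theta_t}-c_t$.

The following variant of the posted-price problem [12] shows why another algorithm is needed when there are no costs.

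**Example 3.** Let $\theta$ be uniform on $[0,1]$, let $\mathcal A=\mathbb Q\cap[0,1]$, and allow all finite action sets. For $\epsilon\in(0,1/2)$, let
$$f_\theta(a)=(1-\epsilon)\mathbf 1\{a\le\theta\}+\epsilon a,$$
observed without noise. Selecting the smallest available action shows that $\mathrm{OPT}\le\epsilon T$.

The posterior is always uniform on an interval. Suppose the adversary divides that interval into $n$ equal parts and offers their left endpoints. The optimal action is uniform on these points. The maximizers of $m$ posterior samples therefore all exceed $\theta$ with probability tending to $1/(m+1)$ as $n\to\infty$. So any policy that selects one of $m$ sampled maximizers has worst-case regret at least $(1-2\epsilon)T/(m+1)$. Posterior sampling is the case $m=1$.

### 4.2. Level Matching.

Let $M$ be a finite set and $f:M\to[0,1]$ a random function. Give each nonempty $L\subseteq M$ the weight
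$$w(L)=\mathbb E\int_0^1\mathbf 1\big\{\{a\in M:f(a)\ge y\}=L\big\}\,dy .$$
For every nonempty $S\subseteq M$,
$$\mathbb E\max_S f=\sum_{L:\,L\cap S\ne\emptyset}w(L).\tag{1}$$
In particular, the total weight is $W=\mathbb E\max_M f$. If $W=0$, every action is optimal and any choice will do, so assume $W>0$. All sums over $L$ run over sets of positive weight.

**Algorithm 1 (Level matching, $\pi^{\rm LM}$).** In period $t$, take $M=\mathcal A_t$ and let $f$ follow the posterior. Draw $A_t$ from a distribution $p$ on $M$ that maximizes the concave function
$$\Lambda(p)=\frac1W\sum_L w(L)\ln p(L).$$

Posterior sampling maximizes $\mathbb E\ln p(A^*)$, where $A^*$ is the optimal action. That is the expected log-probability of reaching the top level of $f$. Level matching averages the same score over all attainable levels. With two actions, it selects each with probability inversely proportional to its expected regret.

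When $\Lambda(p)>-\infty$, define the distribution
$$(\Gamma p)(a)=\frac1W\sum_{L\ni a}w(L)\frac{p(a)}{p(L)} .$$
It results from drawing a level set according to $w/W$, and then drawing from $p$ conditioned on that set. Call $p$ *$\delta$-balanced* if $\Lambda(p)>-\infty$ and $\|\Gamma p-p\|_1\le\delta$. The next lemma is proved in Appendix A.

**Lemma 1.** *Every maximizer of $\Lambda$ is $0$-balanced. Starting from the uniform distribution, the iteration $p\leftarrow\Gamma p$ reaches a $\delta$-balanced distribution within $2\delta^{-2}\ln|M|$ steps.*

### 4.3. Level Matching from Samples.

When the action set is large, we apply the same rule to a sample.

**Algorithm 2 (Sampled level matching, $\pi^{\rm SLM}$).** In period $t$, with $m=m_t\ge2$:

1. Draw independent reward functions $f_1,\dots,f_m$ from the posterior.
2. For each $i$, compute $a_i\in\arg\max_{\mathcal A_t}f_i$, using a fixed tie-breaking rule.
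3. Use Lemma 1 to find a distribution $\hat p$ on $D=\{a_1,\dots,a_m\}$ that is $(1/m)$-balanced for the empirical distribution of $f_1,\dots,f_m$.
4. Draw $A_t$ from $\hat p$.

The first two steps run posterior sampling $m$ times. The third uses only the matrix $(f_j(a_i))$, which has at most $m^2$ level sets, and takes a number of arithmetic operations polynomial in $m$.

## 5. Confidence Bounds and the Optimal Regret.

Confidence bounds are usually required to hold with high probability. An exact theory needs a weaker requirement.

**Definition 1.** A bounded sequence $U=(U_t)$ is *optimistic* if, for every history $h$ preceding a period $t$ and every offer $(M,c)$ allowed at $h$,
$$\mathbb E_h\max_M(f-c)\le\max_M(U_t-c).\tag{2}$$
Its *width* is
$$\mathrm{Width}(U)=\sup_{\pi,\xi}\ \mathbb E\sum_{t=1}^T[U_t(A_t)-f(A_t)].$$

The usual analysis of a UCB algorithm verifies optimism and then bounds the width along all action sequences. The next proposition shows that this method loses nothing.

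**Proposition 1.** *Without costs, and whether or not Assumption 1 holds,*
$$\mathrm{OPT}=\sup_\xi\inf_\pi\mathrm{BayesRegret}(T,\pi,\xi)=\min_{U\text{ optimistic}}\mathrm{Width}(U).$$
*There is an optimistic sequence $U^*$ whose UCB algorithm attains $\mathrm{OPT}$ and which satisfies, for every policy and every adversary,*
$$\mathbb E\sum_{t=1}^T[U_t^*(A_t)-f(A_t)]=\mathrm{OPT}.\tag{3}$$
*The same statements hold with costs, with $\mathrm{OPT}^c$ in place of $\mathrm{OPT}$.*

*Proof.* Set $V(h)=0$ for histories of length $T$. For shorter histories, define recursively
$$Q(h,a)=\mathbb E_h V(h,a,Y),\qquad Y\sim P(\cdot\mid\theta,h,a),$$
$$V(h)=\sup_{(M,c)}\ \min_{a\in M}\Big\{\mathbb E_h\max_M(f-c)-\mu_h(a)+c(a)+Q(h,a)\Big\},$$
where the supremum is over allowed offers. These functions take values in $[0,2T]$. At $H_t=h$, let
$$U_t^*(a)=\mu_h(a)+V(h)-Q(h,a).\tag{4}$$
Subtracting $V(h)$ from both sides of its definition gives
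$$\sup_{(M,c)}\Big\{\mathbb E_h\max_M(f-c)-\max_M(U_t^*-c)\Big\}=0.\tag{5}$$
Hence $U^*$ is optimistic. For any policy and adversary, (4) gives
$$\mathbb E[U_t^*(A_t)-f(A_t)]=\mathbb E[V(H_t)-V(H_{t+1})].$$
The left side of (3) therefore equals $V(H_1)$, and so does $\mathrm{Width}(U^*)$.

By (2), the UCB algorithm of any optimistic $U$ has regret at most $\mathrm{Width}(U)$ against every adversary.

Conversely, let $\xi_\epsilon$ present the first offer, in a fixed enumeration, for which the expression in (5) is at least $-\epsilon$. Every offered action $a$ then has expected regret at least $U_t^*(a)-\mu_h(a)-\epsilon$. So every policy has regret at least $V(H_1)-T\epsilon$ against $\xi_\epsilon$. Letting $\epsilon\to0$,
$$V(H_1)\le\sup_\xi\inf_\pi\mathrm{BayesRegret}\le\inf_\pi\sup_\xi\mathrm{BayesRegret}\le\inf_{U\text{ optimistic}}\mathrm{Width}(U)\le V(H_1).\qquad\square$$

Computing $U^*$ requires solving the dynamic program. The algorithms of Section 4 never compute it. Because (3) holds for every policy, it suffices to compare their regret in one period with $U_t^*(A_t)-f(A_t)$.

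## 6. From Optimal Confidence Bounds to Sampling Algorithms.

### 6.1. Posterior Sampling with Costs.

Costs turn (2) into a simultaneous bound on all actions.

**Lemma 2.** *If $U$ is optimistic for the problem with costs, then $\mathbb E_h\max_M(f-U_t)\le0$ for every $M\in\mathcal M(h)$.*

*Proof.* Let $u=\min_MU_t$ and $S=\{a\in M:U_t(a)\le u+1\}$. Outside $S$ we have $f-U_t<-u$, while at a minimizer of $U_t$ we have $f-U_t\ge-u$. So the maximum of $f-U_t$ over $M$ is attained in $S$.

The costs $c=U_t-u$ lie in $[0,1]$ on $S$. By Assumption 1 and rational approximation, (2) applies to $(S,c)$. It reads $\mathbb E_h\max_S(f-U_t)+u\le u$. $\square$

**Theorem 1.** *For every prior, observation model and horizon, posterior sampling is optimal in the problem with costs:*
$$\sup_\xi\mathrm{BayesRegret}(T,\pi^{\rm PS},\xi)=\mathrm{OPT}^c.$$

*Proof.* Let $A_t^*$ maximize $f-c_t$ over $\mathcal A_t$, with the algorithm's tie-breaking rule. Given the past and the current offer, $A_t$ and $A_t^*$ have the same distribution, and $U_t^*-c_t$ is a fixed function. As in [17], it follows that
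$$\mathbb E[(f-c_t)(A_t^*)-(f-c_t)(A_t)]=\mathbb E[U_t^*(A_t)-f(A_t)]+\mathbb E[f(A_t^*)-U_t^*(A_t^*)].$$
The last term is nonpositive by Lemma 2. Summing over $t$ and using (3) bounds the regret by $\mathrm{OPT}^c$. The reverse inequality is the definition of $\mathrm{OPT}^c$. $\square$

### 6.2. Level Matching without Costs.

Without costs, optimism says only that $U_t(a)$ is at least the expected best reward among the actions ranked no higher than $a$. We therefore need one distribution that works for every ranking. The following lemma is the main step.

**Lemma 3.** *Let $p$ be $\delta$-balanced for a random function $f:M\to[0,1]$. For any $U:M\to\mathbb R$, let $M_a=\{b\in M:U(b)\le U(a)\}$. Then*
$$\sum_a p(a)\,\mathbb E\Big[\max_Mf-f(a)\Big]\le2\sum_ap(a)\,\mathbb E\Big[\max_{M_a}f-f(a)\Big]+\delta .$$

*Proof.* Label the actions $1,\dots,K$ so that $U(1)\ge\dots\ge U(K)$, and let $P_k=p(1)+\dots+p(k)$, with $P_0=0$. Since $M_k\supseteq\{k,\dots,K\}$, equation (1) gives
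$$\sum_kp(k)\,\mathbb E\max_{M_k}f\ \ge\ \sum_Lw(L)P_{\max L}.\tag{6}$$

Assign to action $k$ the interval $(P_{k-1},P_k]$, and let $u_k$ be its midpoint. The intervals of the actions in $L$ form a subset of $[0,P_{\max L}]$ of length $p(L)$. The centroid of such a subset is at most $P_{\max L}-p(L)/2$. Hence
$$P_{\max L}\ge\frac{p(L)}2+\sum_{k\in L}\frac{p(k)}{p(L)}u_k .$$
Multiply by $w(L)$ and sum. By (1) and the definition of $\Gamma$, the right side of (6) is at least
$$\frac12\sum_kp(k)\,\mathbb Ef(k)+W\sum_k(\Gamma p)(k)\,u_k .$$
The intervals partition $(0,1]$, so $\sum_kp(k)u_k=1/2$. Since $|u_k-1/2|\le1/2$ and $p$ is $\delta$-balanced, we have $\sum_k(\Gamma p)(k)u_k\ge(1-\delta)/2$. Using $W=\mathbb E\max_Mf\le1$, we obtain
$$2\sum_kp(k)\,\mathbb E\max_{M_k}f\ \ge\ \sum_kp(k)\,\mathbb Ef(k)+\mathbb E\max_Mf-\delta .$$
Subtracting $2\sum_kp(k)\mathbb Ef(k)$ proves the claim. $\square$

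**Theorem 2.** *For every prior, observation model and horizon, in the problem without costs,*
$$\sup_\xi\mathrm{BayesRegret}(T,\pi^{\rm LM},\xi)\le2\,\mathrm{OPT}.$$

*Proof.* Condition on the past, with $H_t=h$, and on the offered set $M$. Define $M_a$ using $U_t^*$. By Assumption 1 each $M_a$ is an allowed offer, so (2) gives
$$\mathbb E_h\max_{M_a}f\le\max_{M_a}U_t^*=U_t^*(a).\tag{7}$$
By Lemmas 1 and 3, the expected regret in this period is at most
$$2\sum_ap(a)[U_t^*(a)-\mu_h(a)].$$
Take expectations, sum over $t$, and apply (3). $\square$

### 6.3. Finitely Many Samples.

**Theorem 3.** *Let $\kappa=\sum_{t=1}^T(1+\ln m_t)/(m_t-1)$. In the problem without costs,*
$$\sup_\xi\mathrm{BayesRegret}(T,\pi^{\rm SLM},\xi)\le\big(\sqrt{2\,\mathrm{OPT}}+2\sqrt\kappa\big)^2.$$
*In particular, $m_t=(t+1)^2$ gives the bound $(\sqrt{2\,\mathrm{OPT}}+4)^2$ at every horizon.*

*Proof.* Condition on the past and the offered set $M$, and define $M_a$ as in Theorem 2. For $a\in M$, let
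$$X_j(a)=\max_Mf_j-f_j(a),\qquad Z_j(a)=\max_{M_a}f_j-f_j(a),\qquad G_j=X_j-2Z_j.$$
Apply Lemma 3 on $D$ to the empirical distribution. Since $\max_Df_j=\max_Mf_j$ and $D\cap M_a\subseteq M_a$,
$$\sum_a\hat p(a)\sum_{j=1}^mG_j(a)\le1.\tag{8}$$

We have $0\le Z_j\le X_j\le1$. Hence $|G_j|\le1$, $G_j^2\le X_j$, and $G_i(a_i)=0$. Fix $\eta\in(0,1]$ and put
$$\psi(a)=(1-\eta)\,\mathbb EX_1(a)-2\,\mathbb EZ_1(a).$$
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{-\eta G_j(a)}\le e^{-\eta\psi(a)}$ for each fixed $a$.

Let $N_i=(m-1)\psi(a_i)-\sum_jG_j(a_i)$. The samples $f_j$ with $j\ne i$ are independent of $a_i$, so $\mathbb Ee^{\eta N_i}\le1$. Therefore $\mathbb E\max_iN_i\le(\ln m)/\eta$. By (8), we also have $(m-1)\sum_a\hat p(a)\psi(a)\le1+\max_iN_i$. Thus
$$\mathbb E\,\psi(A_t)\le\frac{1+\ln m}{\eta(m-1)}.$$

The expected regret of action $a$ is $\mathbb EX_1(a)$, and (7) gives $\mathbb EZ_1(a)\le U_t^*(a)-\mu_h(a)$. Summing over periods and using (3), the total regret $R$ satisfies
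$$(1-\eta)R\le2\,\mathrm{OPT}+\kappa/\eta .$$
If $R\le\kappa$, the claim holds. Otherwise, take $\eta=\sqrt{\kappa/R}$ to get $(\sqrt R-\sqrt\kappa)^2\le2\,\mathrm{OPT}+\kappa$, which implies the claim. Finally, $\sum_{n\ge2}(1+2\ln n)/(n^2-1)<4$. $\square$

For a constant sample size $m$, the term $\kappa$ is of order $T(\ln m)/m$. By Example 3, this is optimal up to the logarithm among policies that select a sampled maximizer.

### 6.4. Sharpness of the Factor Two.

Call a policy *stationary* if its action distribution depends only on the posterior and the current offer. Posterior sampling and level matching are both stationary.

**Proposition 2.** *For every $C<2$, there is a two-action problem without costs in which every stationary policy has regret greater than $C\cdot\mathrm{OPT}$ at some horizon.*

*Proof.* Let $\epsilon\in(0,1/2)$ and $f(0)=1/2$. Let $f(1)$ equal $0$ or $1/2+\epsilon$ with equal probability. Rewards are observed without noise. Until action 1 is tried, actions 0 and 1 have expected regrets $\alpha=\epsilon/2$ and $\beta=1/4$. Thus $\mathrm{OPT}=\alpha$ when $T=1$, and $\mathrm{OPT}\le\beta$ for all $T$.

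Offer both actions in every period. A stationary policy selects action 1 with a constant probability $p$ until it has tried it. If $p\le\alpha/(\alpha+\beta)$, then as $T\to\infty$ its regret has limit at least $\beta+\alpha(1-p)/p\ge2\beta$. Otherwise, its regret at $T=1$ is
$$(1-p)\alpha+p\beta\ge\frac{2\alpha\beta}{\alpha+\beta}=\frac{2\alpha}{1+2\epsilon}.$$
Choose $\epsilon$ small enough. $\square$

## 7. Bounds for General Function Classes.

### 7.1. Minimax Regret.

Consider a standard problem. In [17] the action sets may be correlated with $\theta$, and the agent conditions on them. To cover this case, define an *environment* $q$ as a joint distribution of $\theta$ and a seed $\omega$, together with a measurable rule giving the offer $\xi_\omega(H_t)$. In an environment, our algorithms use the posterior given all observations and all offers so far, including the current one.

**Theorem 4.** *In every environment, posterior sampling with costs has Bayesian regret at most $\mathcal R^c$, and level matching without costs has Bayesian regret at most $2\mathcal R$. If the distributions $P_{\theta,a}$ have densities with respect to a common $\sigma$-finite measure, then*
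$$\sup_q\mathrm{BayesRegret}(T,\pi^{\rm PS},q)=\mathcal R^c,\qquad \mathcal R\le\sup_q\mathrm{BayesRegret}(T,\pi^{\rm LM},q)\le2\mathcal R,$$
*where the suprema are over environments with and without costs, respectively.*

*Proof.* Condition on the first offer. Form an auxiliary problem with parameter $(\theta,\omega)$, in which the observation is $Y_t$ together with an announcement of $\xi_\omega(H_{t+1})$. This is a problem of the type in Section 3. One of its adversaries presents the given first offer and then always presents the announced one. Against that adversary, our algorithms behave exactly as they do in $q$. Theorems 1 and 2 bound their regret by the optimal value of the auxiliary problem and by twice that value, respectively.

That value is at most the minimax regret of the original problem. Indeed, consider a policy that ignores the announcements. Given $(\theta,\omega)$, any auxiliary adversary is an adversary for the original problem, because it can compute the announcements itself.

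For the lower bounds, Appendix B shows that the minimax regret equals $\sup_q\inf_\pi\mathrm{BayesRegret}(T,\pi,q)$. This is at most the worst-case Bayesian regret of either algorithm. $\square$

So the minimax regret of any class can be determined by analyzing a single explicit algorithm. In the other direction, any frequentist analysis now yields a Bayesian one, as the next subsection illustrates.

### 7.2. Linear Models.

Let $\theta$ and the actions lie in the unit ball of $\mathbb R^d$. Let $f_\theta(a)=(1+\langle a,\theta\rangle)/2$, and let $Y_t$ be $\langle A_t,\theta\rangle$ plus standard Gaussian noise. Suppose each offer has at most $K$ actions.

Jin [11, Theorem 3] gives, for $2\le K\le d\le T$ and without costs, an algorithm with regret
$$O\Big([K\ln(2KT+1)]^{1/4}\sqrt{dT\ln(1+T/d)}\Big)\tag{9}$$
for every $\theta$ and every adaptive adversary. That algorithm enumerates exponentially many experts. Jin also proves a minimax lower bound of order $K^{1/4}\sqrt{dT}$ for $T\ge d^2$.

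**Corollary 1.** *For $2\le K\le d<T$, the Bayesian regret of ordinary posterior sampling satisfies (9) for every prior and every environment.*

*Proof.* Represent an action $a$ with cost $c$ by $a'=(a,-2c)/\sqrt5$, and the parameter by $\theta'=(\theta,1)/\sqrt2$. These vectors lie in the unit ball of $\mathbb R^{d+1}$, and
$$\langle a',\theta'\rangle=\frac{2(f_\theta(a)-c)-1}{\sqrt{10}}.$$
The agent obtains a unit-variance observation of this quantity by adding $N(0,9/10)$ noise to $(Y_t-2c)/\sqrt{10}$. Offers with fewer than $K$ actions can be padded with repeats. Jin's algorithm in dimension $d+1$ therefore bounds $\mathcal R^c$ by (9). Apply Theorem 4 to environments whose costs are zero. $\square$

For general priors, the information ratio approach [14] gives the larger rate $\tilde O(\sqrt{KdT})$.

### 7.3. Relation to the Eluder Dimension.

The eluder of [17] tries to exhibit actions that the agent understands poorly. A probabilistic version of this idea measures regret exactly.

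Define an *eluder* as a rule that chooses a set $M_t\in\mathcal M(H_t)$ as a function of $H_t$, and then names an action $B_t=b_t(\theta,H_t)\in M_t$ using knowledge of $\theta$. The action actually played and observed is $A_t=b_t(\hat\theta_t,H_t)$, where $\hat\theta_t$ is a posterior sample.

**Proposition 3.** $\displaystyle \mathrm{OPT}^c=\sup_{\text{eluders}}\ \mathbb E\sum_{t=1}^T[f(B_t)-f(A_t)].$

*Proof.* Lemma 2 gives $\mathbb Ef(B_t)\le\mathbb EU_t^*(B_t)=\mathbb EU_t^*(A_t)$, so (3) bounds the right side by $\mathrm{OPT}^c$. Conversely, let $(M_t,c_t)$ be the offer of the adversary $\xi_\epsilon$ from Proposition 1, and let $B_t$ maximize $f-c_t$. The costs of $A_t$ and $B_t$ have the same mean. The sum then equals the regret of posterior sampling against $\xi_\epsilon$, which is at least $\mathrm{OPT}^c-T\epsilon$. $\square$

## 8. Weaker Adversaries.

The two results in this section use benchmarks in which the adversary has less power. Neither involves costs.

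### 8.1. Actions with Known Rewards.

Say that a standard problem *has fallbacks* if, for each rational $v\in[0,1]$, it contains an action $o_v$ with reward $v$ that can be added to any allowed set, and whose observation does not depend on $\theta$. This is enough to make unmodified posterior sampling nearly minimax. The proof is in Appendix C.

**Proposition 4.** *If a standard problem has fallbacks, then for every prior and adversary,*
$$\mathrm{BayesRegret}(T,\pi^{\rm PS},\xi)\le(16+7\ln T)(\mathcal R+1).$$

### 8.2. Withholding Few Actions.

Let $\mathcal A$ be finite, and let $A^*$ maximize $f$ over $\mathcal A$. Let $\mathrm{OPT}_\delta$ be the optimal value when $\mathcal M(h)$ consists of the sets $S$ with $\mathbb P_h(A^*\notin S)\le\delta$, together with the singletons. A singleton offer causes no regret and only supplies an observation. Apart from such offers, the adversary can withhold only actions that together are unlikely to be optimal. Assumption 1 is not imposed here.

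Define a policy for the fixed action set $\mathcal A$ as follows. Let $r(a)=\mathbb E_h[f(A^*)-f(a)]$, and let $g$ minimize $r$. If $r(g)=0$, select $g$. Otherwise, form the distributions
$$\alpha(a)=\mathbb P_h(A^*=a),\qquad\gamma(a)=\frac{\mathbb E_h[(f(a)-f(g))\mathbf 1\{A^*=a\}]}{r(g)},\qquad\rho=\frac{\alpha+\gamma+\mathbf 1_{\{g\}}}3 .$$
Draw $B\sim\rho$. Select $B$ with probability $r(g)/r(B)$, and select $g$ otherwise.

**Proposition 5.** *On the fixed action set $\mathcal A$, this policy has Bayesian regret at most $(12/\delta)\,\mathrm{OPT}_\delta$, simultaneously for all $\delta\in(0,1/2]$.*

*Proof.* Take $U^*$ from Proposition 1 for the problem defining $\mathrm{OPT}_\delta$, and let $J=U_t^*-\mu_h$. Singleton offers give $J\ge0$. By (3), it suffices to bound the regret in each period by $(12/\delta)\,\mathbb EJ(A_t)$. That regret is at most $2r(g)$, so assume $r(g)>0$.

Label the actions in decreasing order of $U_t^*$, and let $k$ be the first index with $\rho(\{1,\dots,k\})>\delta/3$. For $j\le k$, the set $N=\{1,\dots,j-1\}$ satisfies $\alpha(N)\le\delta$, $\gamma(N)\le\delta$ and $g\notin N$. Its complement is therefore an allowed offer, and
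$$U_t^*(j)\ge\mathbb E_h\max_{\mathcal A\setminus N}f\ge\mathbb E_hf(A^*)-\gamma(N)r(g).$$
The second inequality uses $A^*$ when $A^*\notin N$, and $g$ otherwise. Hence $J(j)\ge r(j)-\delta r(g)\ge r(j)/2$, and
$$\mathbb EJ(A_t)\ge\sum_{j\le k}\rho(j)\frac{r(g)}{r(j)}\cdot\frac{r(j)}2\ge\frac{\delta\, r(g)}6.\qquad\square$$

## 9. Conclusion.

When action sets are chosen adaptively, planning ahead has limited value. The optimal policy is a UCB algorithm, posterior sampling matches its worst-case regret when actions carry costs, and level matching is within a factor of two when they do not. These statements hold for each prior, and they determine the minimax regret of general classes without a covering-number factor.

Two limitations remain. The algorithms assume that posterior samples can be drawn and maximized, which may itself be hard. The benchmark also uses an adaptive adversary, which can be polynomially stronger than an oblivious one [11]. We do not know whether a comparably simple rule is within a constant of optimal against oblivious adversaries.

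## Appendix A. Proof of Lemma 1.

We follow Cover's argument [5]. Let $p'=\Gamma p$. By Jensen's inequality, with sums over actions for which $p(a)>0$,
$$\ln\frac{p'(L)}{p(L)}\ge\sum_{a\in L}\frac{p(a)}{p(L)}\ln\frac{p'(a)}{p(a)}.$$
Averaging with weights $w(L)/W$ and applying Pinsker's inequality gives
$$\Lambda(p')-\Lambda(p)\ge\sum_ap'(a)\ln\frac{p'(a)}{p(a)}\ge\frac12\|p'-p\|_1^2.$$
A maximizer exists by upper semicontinuity, and this inequality shows that it is $0$-balanced. We always have $\Lambda\le0$, and $\Lambda\ge-\ln|M|$ at the uniform distribution. Each step from a distribution that is not $\delta$-balanced increases $\Lambda$ by more than $\delta^2/2$, which bounds the number of such steps. $\square$

## Appendix B. The Minimax Identity.

We use the following form of Fan's theorem [6]. If $\mathcal X$ is a compact convex set, $\mathcal Q$ is convex, and a real function $\ell(x,q)$ is convex and lower semicontinuous in $x$ and concave in $q$, then $\min_x\sup_q\ell=\sup_q\min_x\ell$.

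Let $\lambda$ be the dominating measure and $p_{\theta,a}$ the densities. Consider a sequence $s=(z_1,a_1,\dots,z_t,a_t)$ of offers and offered actions. Let $x_s(y_1,\dots,y_{t-1})$ be the probability that a policy takes these actions when fed these offers and observations. Then $x_\emptyset=1$, $0\le x_s\le1$, and $\sum_ax_{(s,z,a)}=x_s$ for each offer $z$. Conversely, any array satisfying these constraints almost everywhere comes from a policy, whose action probabilities are the ratios $x_{(s,z,a)}/x_s$.

These arrays form a convex set $\mathcal X$. The constraints are closed in the product of the weak* topologies of the spaces $L^\infty(\lambda^{t-1})$, so $\mathcal X$ is compact.

For a fixed $\theta$ and a deterministic adversary $\xi$, the regret is
$$\sum_s\Delta_\theta(z_t,a_t)\int x_s\,\mathbf 1\{\xi\text{ offers }z_1,\dots,z_t\}\prod_{k<t}p_{\theta,a_k}(y_k)\,d\lambda^{t-1},$$
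where $\Delta_\theta(z,a)$ is the regret of action $a$ in offer $z$. This is a countable sum of nonnegative continuous linear functions of $x$, and it is at most $2T$. It is therefore affine and lower semicontinuous.

Apply Fan's theorem with $\mathcal Q$ the set of finitely supported distributions over pairs $(\theta,\xi)$. Each such distribution is an environment, and deterministic adversaries suffice in the definition of minimax regret. So the minimax regret is at most $\sup_q\inf_\pi\mathrm{BayesRegret}(T,\pi,q)$. The reverse inequality follows by averaging. $\square$

## Appendix C. Proof of Proposition 4.

**Step 1: An auxiliary problem.** Add actions $o_{v,b}$ with reward $v$ and observation distribution $P_{\theta,b}$, and allow the offers $M\cup\{o_{v,b}\}$ for $M\in\mathcal M$. The optimal value of this problem is at most $\mathcal R$. Indeed, a policy can treat $o_{v,b}$ as $o_v$ and simulate the uninformative observation of $o_v$. Given $\theta$, an adversary in the original problem can simulate the extra observations privately.

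Take $U^*$ from Proposition 1 for the auxiliary problem. Fix a history $h$ and an original offer $M$, and let $J=U_t^*-\mu_h$. Singleton offers give $J\ge0$ on $M$. Let $b$ minimize $J$ on $M$. The actions $b$ and $o_{v,b}$ produce the same information, so (4) gives $U_t^*(o_{v,b})=v+J(b)$.

**Step 2: Two consequences of optimism.** All expectations in this step and the next are conditional on the past and the offer. Put
$$F=\max_Mf,\quad X=\min\{U_t^*(A_t^*),1\},\quad X'=\min\{U_t^*(A_t),1\},\quad s=\mathbb EJ(A_t)+1/T.$$
Then $X'$ has the same distribution as $X$ and is independent of $(F,X)$. The regret in this period is at most $\mathbb E[F-X]+s$.

Apply (2) to the offer $\{a\in M:U_t^*(a)\le v\}\cup\{o_{v,b}\}$. Since $J(b)\le s$, we get
$$\mathbb E[(F-v)_+\mathbf 1\{X\le v\}]\le s\quad\text{for all }v\in\mathbb R.\tag{10}$$
The bound is trivial if $v\ge1$ or if no action in $M$ has $U_t^*(a)\le v$. Irrational $v$ follow by approximation from above.

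Next apply (2) to $\{a,o_{v,b}\}$ and let $v\to\mu_h(a)$. This gives
$$\mathbb E(\mu_h(a)-f(a))_+=\mathbb E(f(a)-\mu_h(a))_+\le J(a).$$
Since $F\ge f(a)$, we have $\mathbb E(U_t^*(a)-F)_+\le2J(a)$. Therefore
$$\mathbb E(X'-F)_+\le2s.\tag{11}$$

**Step 3: Completing the proof.** Let $v$ be a median of $X$. Restricting (11) to the event $\{X'\ge v\}$ gives $\mathbb E(v-F)_+\le4s$. For $x>0$, we have $x\le(v-F)_++(F-v+x)_+$. So (10), applied at $v-x$, gives $x\,\mathbb P(X\le v-x)\le5s$. Integrating and using $s\ge1/T$,
$$\mathbb E(v-X)_+\le s+5s\ln T.\tag{12}$$

Now multiply $(X'-v)_+\le(X'-F)_++(F-v)_+$ by $\mathbf 1\{X\le v\}$ and take expectations. By independence, (10) and (11), we get $\mathbb E(X-v)_+\le6s$.

Let $n=\lceil\log_2T\rceil$ and $v_k=v+2^ks$ for $0\le k\le n$, so that $v_n\ge1$. The first $v_k$ that is at least $X$ satisfies $v_k-v\le s+2(X-v)_+$. Hence
$$F-v\le s+2(X-v)_++\sum_{k<n}(F-v_k)_+\mathbf 1\{X\le v_k\},$$
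and (10) gives $\mathbb E[F-v]\le(13+n)s$.

Together with (12), this bounds the regret in the period by $(15+n+5\ln T)s\le(16+7\ln T)s$. By (3) and Step 1, the expected sum of $s$ over all periods is at most $\mathcal R+1$. $\square$
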